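# Q-learning with linear function approximation: an unbiased limit and a threshold for logarithmic memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Melo and Ribeiro showed that a variant of $Q$-learning with suitably normalized linear features converges to a function whose error is at most $1/(1-\gamma)$ times the interpolation error of $Q^*$. We give a variant that converges with probability 1 to the interpolant of $Q^*$ itself. It allows arbitrary bounded features and history-dependent learning policies, needs no transition densities, and keeps $O(\log^2t)$ bits after $t$ transitions. If $Q^*$ has smoothness $s$ and the trajectory covers a $p$-dimensional state-space, the rate is polynomial for every discount factor. It is minimax optimal once $|\mathcal A|\gamma^{p/s}$ is below an inverse polylogarithmic bound. Conversely, if $|\mathcal A|\gamma^{2+p/s}>1$, every learner attaining the minimax rate needs memory polynomial in $t$.

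## 1 Introduction

Linear function approximation lets a reinforcement learning agent describe a value function on a continuous space with a few parameters. When the approximation is also used to build the learning targets, its errors are fed back into the algorithm. This may cause divergence, and it biases the limit even when the algorithm converges.

The classical way of preventing divergence is to use a non-expansive architecture [6, 16, 17]. Melo and Ribeiro [10, Theorem 3.1] take features with $\|\xi_i\|_\infty=1$ and $\sum_i|\xi_i|\le1$, together with a fixed, geometrically ergodic learning policy. With $\mathcal P$ denoting interpolation at $M$ sample points, their limit satisfies

$$\|Q_{\theta^*}-Q^*\|_\infty\le\frac1{1-\gamma}\|\mathcal PQ^*-Q^*\|_\infty. \tag{1.1}$$

The same factor appears in recent extensions of this approach [18]. Nonparametric methods have no asymptotic bias [12, 19], but their memory grows polynomially with the number of samples.

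In this paper we remove the factor $1/(1-\gamma)$, the normalization of the features and the restriction to a fixed policy, at the price of a stack of logarithmic size. We then determine, nearly sharply, when so little memory is compatible with the best statistical rate. This happens when the dimension is *large* compared with the effective horizon.

## 2 The framework

Let $\mathcal X\subset\mathbb R^p$ be compact, $\mathcal A$ finite and $0<\gamma<1$. We observe one trajectory of state-action pairs $Z_t=(X_t,A_t)$ and rewards $R_t$. Given the past and $Z_t$, the law of $(R_t,X_{t+1})$ depends only on $Z_t$. The learning policy may use the whole past, including the past computations and coin tosses of the learner.

Rewards are bounded, and we scale them so that $|R_t|\le\mathcal R=(1-\gamma)/2$. The optimal functions $Q^*$ and $V^*=\max_aQ^*(\cdot,a)$ are then bounded by $1/2$ and satisfy

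$$\mathbb E[R_t+\gamma V^*(X_{t+1})\mid\text{past},Z_t]=Q^*(Z_t). \tag{2.1}$$

Distances in $\mathbb R^p$ use the maximum norm. For $z=(x,a)$, let $\mathbb B(z,h)=\{(y,a):y\in\mathcal X,\ \|y-x\|\le h\}$. Convergence requires one condition.

**(R)** $Q^*$ is continuous and, with probability 1 (w.p.1), the trajectory visits every ball $\mathbb B(z,h)$, $h>0$, infinitely often.

Rates require two quantitative conditions, which together imply (R).

**(S)** For every $(x,a)$ there is a polynomial $f$ of degree less than $s$ such that $|Q^*(y,a)-f(y)|\le L\|y-x\|^s$ for all $y\in\mathcal X$.

**(C)** After any history, and for all $z$ and $0<h\le1$, the expected number of transitions up to and including the next one that starts in $\mathbb B(z,h)$ is at most $C_*h^{-d}$.

Here $s,d>0$ and $L\ge1$. We allow $s>1$ only when $\mathcal X=[0,1]^p$. Logarithms are natural, and $[u]_c$ is the projection of $u$ onto $[-c,c]$.

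## 3 Q-learning with corrected targets

In this section we describe the algorithm, state the main result and compare it with earlier work.

### 3.1 Linear approximation and interpolation

Let $\xi_1,\dots,\xi_M$ be bounded, measurable, linearly independent functions on $\mathcal X\times\mathcal A$. Write $Q_\theta=\xi^\top\theta$ and let $\mathcal Q$ be their span. Choose points $z_1,\dots,z_M$ for which the matrix $(\xi_i(z_j))$ is invertible, and change basis so that it is the identity. Define

$$(\wp f)(i)=f(z_i),\qquad \mathcal Pf=\xi^\top\wp f.$$

This is the projection of [10], except that its norm is now unrestricted.

The bias in (1.1) arises because the target uses $\max_aQ_\theta(y,a)$ in place of $V^*(y)$ at the next state $y$. We correct this by occasionally remembering $y$ and estimating its value from later visits to its neighborhood. Those estimates are corrected in the same way, recursively.

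### 3.2 The algorithm

The algorithm takes $s,d,L$ as inputs. Set

$$\Lambda=\log\frac{8|\mathcal A|}{\gamma},\quad \rho=\gamma^{1-1/\Lambda},\quad g=1-\rho,\quad \delta=\frac1{5\Lambda},\quad K=\frac{32}{\delta^2},\quad \varepsilon_n=g\rho^n .$$

An estimate of *level* $n$ aims at accuracy $\rho^n$.

Let $m$ be the dimension of the space of polynomials of degree less than $s$ on $\mathbb R^p$. Fix interpolation nodes $\nu_1=0,\nu_2,\dots,\nu_m\in[0,1/2]^p$ for this space, with Lagrange basis $\ell=(\ell_1,\dots,\ell_m)$. Writing $e_i$ for the unit vectors of $\mathbb R^m$, choose $\zeta\in(0,1/2]$ such that

$$\|v-\nu_i\|\le\zeta\quad\Longrightarrow\quad\|\ell(v)-e_i\|_1\le\delta g/4. \tag{3.1}$$

Let $\Sigma_x$ be the diagonal matrix whose $j$th entry is $1$ if $x_j\le1/2$ and $-1$ otherwise. Then $x+h\Sigma_x\nu_i\in\mathcal X$ for $x\in\mathcal X$ and $h\le1$.

The algorithm runs in stages $k=1,2,\dots$, and $\theta$ is frozen during each stage. In stage $k$, for $1\le n\le k$ and $1\le l<n$, put $q_{n,0}=1$ and

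$$N_n=\Big\lceil\frac{4Km}{\varepsilon_n^2}\Big\rceil,\qquad h_n=2^{-(k-n)/d}\Big(\frac{\delta\varepsilon_n}{2L}\Big)^{1/s},\qquad q_{n,l}=\min\Big\{1,\frac{K(2/\rho)^{2(n-l)}}{N_n}\Big\}.$$

Let $r_j$ be the least odd integer not below $32j\Lambda$. The following three procedures call one another. They read the trajectory in order and use each transition at most once.

**Backup$(n,z)$**, with $z=(x,a)$, estimates $Q^*(z)$. Set $b=N_ne_1$. While some coordinate has $|b_i|\ge1$, take the first such $i$ and perform a *round*:

1. Set $w=\operatorname{sign}b_i$.
2. Wait for a transition starting in $\mathbb B((x+h_n\Sigma_x\nu_i,a),\zeta h_n)$. Call its initial state $X$, its reward $R$ and its next state $Y$.
3. Replace $b$ by $b-w\,\ell(\Sigma_x(X-x)/h_n)$.
4. Compute $G=\text{Target}(n,Y)$ and add $w(R+\gamma G)$ to a running sum.

Return the sum divided by $N_n$. For $s\le1$ this is simply the average of $N_n$ targets collected near $z$.

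**Median$(l,j,z)$** returns the median of $r_j$ successive calls to Backup$(l,z)$.

**Target$(n,y)$** estimates $V^*(y)$. Set $G=U_0=[\max_aQ_\theta(y,a)]_{1/2}$. For $l=1,\dots,n-1$, toss a fresh coin and leave the loop with probability $1-q_{n,l}/q_{n,l-1}$. Otherwise compute $F_l=\max_a\text{Median}(l,n-l,(y,a))$, set

$$U_l=U_{l-1}+[F_l-U_{l-1}]_{\varepsilon_{l-1}}, \tag{3.2}$$

and add $(U_l-U_{l-1})/q_{n,l}$ to $G$. Return $G$.

**Stage $k$** treats the points $z_i$ in turn. It starts from $U_0=[Q_\theta(z_i)]_{1/2}$ and applies (3.2) for $l=1,\dots,k$, with $F_l=\text{Median}(l,k+1-l,z_i)$. When the stage ends, $\theta(i)$ is replaced by the resulting $U_k$.

We start from $\theta=0$ and write $\theta_t$ for the parameter after $t$ transitions. Stored numbers are rounded as described in Appendix A.3.

**Theorem 3.1.** *There is an absolute constant $C_0$ such that the following hold for any features as in Section 3.1, and any MDP and learning policy satisfying (R).*

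1. ***Convergence:*** *The sequence $\theta_t$ converges w.p.1. At time $t$ the algorithm stores $2M+O(\log t)$ numbers of $O(\log t)$ bits each.*

2. ***Limit of convergence:*** *The limit is $\theta^*=\wp Q^*$. Hence $Q_{\theta^*}=\mathcal PQ^*$.*

3. ***Error bounds:*** *The limit satisfies*
$$\|Q_{\theta^*}-Q^*\|_\infty=\|\mathcal PQ^*-Q^*\|_\infty .$$
*If (S) and (C) hold, then for all $t\ge1$,*
$$\mathbb E\|Q_{\theta_t}-\mathcal PQ^*\|_\infty\le Ct^{-1/(2+D)},\qquad D=\max\Big\{\frac ds,\ \frac{\log(C_0|\mathcal A|\Lambda^3)}{\log(1/\gamma)}\Big\}, \tag{3.3}$$
*where $C$ depends only on $\gamma,|\mathcal A|,p,s,d,L,C_*$ and the features. In particular, the rate is $t^{-s/(2s+d)}$ whenever*
$$C_0\,|\mathcal A|\,\Lambda^3\,\gamma^{d/s}\le1. \tag{3.4}$$

**Proof** See Appendix A. □

A stage can estimate $Q^*$ at any finite list of points, and $\theta$ can then be chosen to minimize the largest residual on that list. This gives guarantees in terms of the best approximation error $E^*=\min_\theta\|Q_\theta-Q^*\|_\infty$.

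**Corollary 3.2.**

1. *Under (R), with a suitable list of $k$ points in stage $k$, the algorithm stores $O(\log t)$ numbers and $\|Q_{\theta_t}-Q^*\|_\infty\to E^*$ w.p.1.*
2. *Under (S) and (C), with a suitable fixed list, $\mathbb E\|Q_{\theta_t}-Q^*\|_\infty\le4E^*+Ct^{-1/(2+D)}$.*

*In both cases the lists depend only on the features.*

**Proof** See Appendix A.4. □

### 3.3 Discussion

#### 3.3.1 Convergence conditions

The recurrence in (R) follows from the ergodicity and exploration assumptions of [10] when the invariant measure has full support. Full support and continuity of $Q^*$ are not listed in [10], although the Dirac limit taken there needs support and regularity conditions at the sample points. Continuity of $Q^*$ holds whenever the mean reward is continuous and the transition kernel is weakly continuous.

For (C), suppose that a fixed number of uniformly random actions leads from any state into any ball of radius $h$ with probability at least $ch^d$. Then (C) holds for every policy whose action probabilities are bounded below, however it changes over time. This includes $\epsilon$-greedy policies with respect to $Q_{\theta_t}$.

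Transitions may be deterministic or atomic, as they are in the belief MDP of a partially observable problem. Suppose, as in [10, Section 4], that one hidden state is distinguishable and that the hidden chain is irreducible under random actions. Start the belief MDP at that state, and let $\mathcal X$ be the closure of the reachable beliefs. The initial belief recurs, and hence so does every reachable belief-action pair. Also, $Q^*$ is Lipschitz, being a supremum of linear functions with bounded coefficients. Thus (R) holds.

The factor in (1.1) cannot be removed by a better analysis of the earlier algorithm. Take one action, independent uniform states in $[0,1]$, the single feature $\xi\equiv1$, the sample point $0$ and the reward $\mathcal R(1-(1-x)^n)$. The limit in [10] is $0$, and its error tends to $\mathcal R/(1-\gamma)$ as $n\to\infty$. Our limit has error $\mathcal R$.

#### 3.3.2 Related work

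Later work on linear $Q$-learning obtains convergence under conditions on the learning policy [9], error bounds involving the approximation of Bellman images [4], or boundedness of the iterates [8]. Wang [18] proves finite-sample bounds for non-expansive architectures, whose limit has a bias bound of the form (1.1). Carvalho, Santos and Melo [3] project a fixed power of the Bellman operator, so that the bias decreases with the power chosen. A factor of order $1/(1-\gamma)$ is unavoidable for a learner that sees states only through their features [1]. Like the algorithm of [10], ours sees the states.

The closest rates are those of Shah and Xie [12] and of Zhao and Lai [19]. The latter obtain $t^{-1/(p+2)}\log t$ from one trajectory, under a fixed policy and Lipschitz transition densities, while storing a constant fraction of the data. They estimate all of $Q^*$, whereas we estimate its projection. A slowly refined table could also remove the asymptotic bias, but $O(\log t)$ cells give a resolution of only $(\log t)^{-1/p}$.

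Our recursion builds on sparse sampling [7] and, most directly, on the multilevel fixed-point method of Beck, Jentzen, Kleinberg and Kruse [2]; see also [20] on solving a Bellman equation at one state. The methods of [2, 7] call a simulator at states of their choice. Multilevel estimation [5], its randomized truncation [11], amplification by medians and local polynomial weights [15] are all known tools.

The step that gives the threshold (3.4) is the update (3.2). Two successive estimates may differ by about $\rho^l$, particularly when the policy can influence their biases. Nevertheless, steps of size at most $(1-\rho)\rho^{l-1}$ follow them with no loss of accuracy (Lemma A.1). As a result, the expected number of calls to the next level stays bounded as $\gamma\to1$. In [2], the corresponding branching parameter is at least $4|\mathcal A|^2(1-\gamma)^{-2}$.

## 4 Limits on rate and memory

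We now show that the rate under (3.4) is optimal, and that a condition of this kind is necessary.

Fix $p,s,L,\gamma$, a set of at least two actions and $\varsigma\in(0,1)$. Let $\mathcal M_\varsigma$ be the class of MDPs on $[0,1]^p$ that satisfy (S) and whose transition laws all dominate $\varsigma$ times Lebesgue measure. The initial state and the actions are drawn uniformly. These chains are uniformly ergodic and satisfy (C) with $d=p$ and $C_*=1+|\mathcal A|/\varsigma$.

A *$B$-bit learner* retains $B$ bits between transitions. Its update may be any function of those bits, the current transition, the time and a random seed. Its output is a function of its final memory and the seed.

**Theorem 4.1.** *Fix a state-action pair $z_1$ and put*
$$\kappa=\frac{\log|\mathcal A|}{\log\big(1/(\gamma(1-\varsigma))\big)} .$$
*There is $c>0$ such that the following hold for all sufficiently large $t$.*

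1. *Every estimator $\hat Q$ based on $t$ transitions satisfies*
$$\sup_{\mathcal M_\varsigma}\mathbb E|\hat Q-Q^*(z_1)|\ge c\,t^{-s/(2s+p)}.$$
2. *Every $B$-bit learner with $1\le B\le t$ satisfies*
$$\sup_{\mathcal M_\varsigma}\mathbb E|\hat Q-Q^*(z_1)|\ge c\,(tB\log^2t)^{-\frac{s+p/\kappa}{2s+2p}}.$$

**Proof** See Appendix B. □

The first assertion is Stone's regression bound [15], included for completeness. The second adapts Shamir's hide-and-seek argument [13] to a tree embedded in the state-space. The lack of storage lower bounds for continuous-state reinforcement learning was noted in [14].

By the second assertion, error $O(t^{-s/(2s+p)})$ requires

$$B\ge c'\,\frac{t^{\alpha}}{\log^2t},\qquad \alpha=\frac p{2s+p}\cdot\frac{\kappa-2-p/s}{\kappa+p/s}.$$

If $|\mathcal A|\gamma^{2+p/s}>1$, then $\alpha>0$ for all small $\varsigma$. As $\kappa\to\infty$, $\alpha$ tends to $p/(2s+p)$, the exponent of a full table at the optimal bandwidth. Writing $H=1/\log(1/\gamma)$ for the effective horizon, the two theorems give the following picture.

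| Regime | Memory for the minimax rate |
|---|---|
| $p/s\ge H\log(C_0\lvert\mathcal A\rvert\Lambda^3)$ | $O(\log^2t)$ bits suffice |
| $p/s<H\log\lvert\mathcal A\rvert-2$, with $\varsigma$ small | $t^{\Omega(1)}$ bits are necessary |

The two boundaries are within an absolute factor of each other whenever $H\log|\mathcal A|\ge4$. Their ratio tends to 1 as $|\mathcal A|\to\infty$, uniformly over $\gamma\ge1/2$.

## 5 Conclusions and future work

A logarithmic stack removes the asymptotic bias of linear $Q$-learning, for arbitrary features and changing policies. Whether it also gives the minimax rate depends on how the ratio of dimension to smoothness compares with $H\log|\mathcal A|$.

Three questions remain open. The first is the exact location of the threshold; our constant $C_0$ is very large, and we do not claim that the algorithm is practical with these parameters. The second is the best rate attainable with small memory in low dimension, where our bounds do not match. The third is adaptation: convergence holds for any admissible inputs $s,d,L$, but the rate requires valid ones.

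## A Proof of Theorem 3.1

We first prove two deterministic lemmas and use them to bound the error of a backup. We then bound the memory and the number of transitions. Arithmetic is exact until Section A.3. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, conditional where indicated.

Since $\Lambda>2$, Bernoulli's inequality gives $\rho-\gamma=\rho(1-\rho^{1/(\Lambda-1)})\ge\rho g/\Lambda$. Consequently,

$$\gamma\rho^{n-1}+5\delta\varepsilon_n\le\rho^n,\qquad(1+\delta g)\gamma\le\rho,\qquad\gamma\varepsilon_{l-1}\le\varepsilon_l. \tag{A.1}$$

Let $\omega$ be the modulus of continuity of $Q^*$ in the state. In stage $k$, put $\Omega_k=0$ if (S) holds, and otherwise $\Omega_k=2\omega(\max_{n\le k}h_n)/g$. Then $\Omega_k\to0$, because $h_n\le\max\{2^{-1/d},\rho^{1/s}\}^k$. Define

$$u_l=\rho^l+\Omega_k,\qquad\text{so that}\qquad u_0\ge1,\quad u_{l-1}-u_l=\varepsilon_{l-1}.$$

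### A.1 Two deterministic lemmas

**Lemma A.1.** *Let $|v|,|U_0|\le1/2$, let $U_l$ follow (3.2), and set $\chi_l=(|U_l-v|-u_l)_+$. Then $\chi_0=0$ and*
$$\chi_l\le\chi_{l-1}+2\varepsilon_{l-1}\mathbb 1\{|F_l-v|>u_l\}.$$

**Proof** We have $|U_0-v|\le1\le u_0$. In all cases,
$$|U_l-v|\le u_{l-1}+\chi_{l-1}+\varepsilon_{l-1}=u_l+\chi_{l-1}+2\varepsilon_{l-1}.$$
Now suppose that $|F_l-v|\le u_l$. If the step is not clipped, then $U_l=F_l$ and $\chi_l=0$. If it is a clipped upward step, then
$$v-u_l-\chi_{l-1}\le U_{l-1}+\varepsilon_{l-1}=U_l\le F_l\le v+u_l,$$
so $\chi_l\le\chi_{l-1}$. A downward step is symmetric. □

**Lemma A.2.** *A call to Backup$(n,z)$ has between $(N_n-m)/2$ and $(1+\delta g)N_n$ rounds. If round $j$ has sign $w_j$ and uses the state-action pair $Z^{(j)}$, then*
$$\Big|\frac1{N_n}\sum_jw_jQ^*(Z^{(j)})-Q^*(z)\Big|\le2\delta\varepsilon_n+g\Omega_k .$$

**Proof** Since $|b_i|\ge1$, we have $\|b-we_i\|_1=\|b\|_1-1$. By (3.1), a round therefore decreases $\|b\|_1$ by an amount between $1-\delta g/2$ and $2$. Initially $\|b\|_1=N_n$, and at the end $\|b\|_1<m$. This gives both bounds on the number of rounds.

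Let $v_j$ be the argument of $\ell$ in round $j$. At the end, $\sum_jw_j\ell(v_j)=N_ne_1-b$. Any polynomial $\phi$ of degree less than $s$ equals $\sum_i\phi(\nu_i)\ell_i$, so
$$\Big|\frac1{N_n}\sum_jw_j\phi(v_j)-\phi(0)\Big|\le\frac m{N_n}\max_i|\phi(\nu_i)|\le\delta\varepsilon_n\max_i|\phi(\nu_i)|.$$
Every sampled state is within $h_n$ of $x$, and there are at most $2N_n$ rounds.

Under (S), take $\phi(v)=f(x+h_n\Sigma_xv)$. Then $\phi(0)=Q^*(z)$ and $|\phi(\nu_i)|\le1/2+Lh_n^s\le1$. Replacing $\phi(v_j)$ by $Q^*(Z^{(j)})$ adds at most $2Lh_n^s\le\delta\varepsilon_n$.

Otherwise take $\phi\equiv Q^*(z)$. The replacement then adds at most $2\omega(h_n)\le g\Omega_k$. □

Under (R), all waits are finite w.p.1. By induction on the level, every call and every stage terminates.

### A.2 Convergence of the iterates

**Lemma A.3.** *Given the history at its start, a call to Backup$(n,z)$ returns a value within $u_n$ of $Q^*(z)$ with probability at least $3/4$.*

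**Proof** We use induction on $n$. For $n=1$, the argument below has no recursive calls and its sums over $l$ are empty.

*Medians.* Let $l<n$. Median$(l,j,\cdot)$ has error above $u_l$ only if at least half of its calls do. By the induction hypothesis and the Azuma–Hoeffding inequality, this has conditional probability at most $e^{-r_j/8}$. Moreover,
$$|\mathcal A|e^{-r_j/8}\le\eta_j:=\frac\delta4\Big(\frac\rho2\Big)^{2j}, \tag{A.2}$$
because $\log(20|\mathcal A|\Lambda)+2j\log(2/\rho)\le2\Lambda+2j\Lambda\le4j\Lambda$.

*Mean of a target.* Condition on the history at the start of Target$(n,y)$, and abbreviate $q_l=q_{n,l}$. Let $I_l$ indicate that level $l$ is executed, with $I_0=1$. Then $\mathbb EI_l=q_l$ and
$$G=U_0+\sum_{l=1}^{n-1}\frac{I_l}{q_l}(U_l-U_{l-1}).$$
The $l$th coin is tossed after $U_{l-1}$ is computed, so $\mathbb E[I_lU_{l-1}]/q_l=\mathbb E[I_{l-1}U_{l-1}]/q_{l-1}$. The expectation therefore telescopes:
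$$\mathbb EG=\mathbb E[I_{n-1}U_{n-1}]/q_{n-1}.$$

Apply Lemma A.1 with $v=V^*(y)$. By (A.2) and the same property of the coin,
$$\frac{\mathbb E[I_l\chi_l]}{q_l}\le\frac{\mathbb E[I_{l-1}\chi_{l-1}]}{q_{l-1}}+2\varepsilon_{l-1}\eta_{n-l}.$$
Sum over $l$ and use $\gamma\varepsilon_{l-1}\le\varepsilon_n\rho^{-(n-l)}$. This gives
$$\gamma|\mathbb EG-V^*(y)|\le\gamma u_{n-1}+2\varepsilon_n\sum_{j\ge1}\rho^{-j}\eta_j\le\gamma u_{n-1}+\frac{\delta\varepsilon_n}2. \tag{A.3}$$

*Size of a target.* The increments in (3.2) are bounded by $\varepsilon_{l-1}$, and $\sum_{l\ge1}\varepsilon_{l-1}=1$. Also $q_l^{-1/2}\le1+\sqrt{N_n/K}\,(\rho/2)^{n-l}$. For $|R|\le\mathcal R$, Minkowski's inequality gives
$$\|R+\gamma G\|_2\le\frac12+\gamma\sum_{l=1}^{n-1}\frac{\varepsilon_{l-1}}{\sqrt{q_l}}\le\frac32+\varepsilon_n\sqrt{\frac{N_n}K}\le2\varepsilon_n\sqrt{\frac{N_n}K}. \tag{A.4}$$

*The backup.* Let $\mathcal H_j$ be the history up to the observation of $Z^{(j)}$, before its reward $R^{(j)}$ and its next state are revealed. Whether round $j$ occurs, and its sign, are $\mathcal H_j$-measurable. Put $\mu_j=\mathbb E[R^{(j)}+\gamma G_j\mid\mathcal H_j]$. By (2.1) and (A.3),
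$$|\mu_j-Q^*(Z^{(j)})|\le\gamma u_{n-1}+\delta\varepsilon_n/2.$$
The variable $W=N_n^{-1}\sum_jw_j(R^{(j)}+\gamma G_j-\mu_j)$ is a sum of at most $2N_n$ martingale differences. By (A.4),
$$\mathbb EW^2\le8\varepsilon_n^2/K=\delta^2\varepsilon_n^2/4.$$
Hence $|W|\le\delta\varepsilon_n$ with probability at least $3/4$. On this event, Lemma A.2 and (A.1) bound the error of the backup by
$$3\delta\varepsilon_n+g\Omega_k+(1+\delta g)\Big(\gamma u_{n-1}+\frac{\delta\varepsilon_n}2\Big)\le\gamma\rho^{n-1}+5\delta\varepsilon_n+(g+\rho)\Omega_k\le u_n. \tag{A.5}$$
This completes the induction. □

Now consider the treatment of $z_i$ in stage $k$, and apply Lemma A.1 with $v=Q^*(z_i)$. We obtain $|U_k-Q^*(z_i)|\le\Omega_k+E_{k,i}$, where
$$E_{k,i}=\rho^k+2\sum_{l=1}^k\varepsilon_{l-1}\mathbb 1\{|F_l-Q^*(z_i)|>u_l\}.$$
By Lemma A.3 and (A.2), with $j=k+1-l$,
$$\|E_{k,i}\|_2\le\rho^k+2\sum_{j=1}^kg\rho^{k-j}(\rho/2)^j\le3\rho^k. \tag{A.6}$$
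Thus $\sum_kE_{k,i}^2<\infty$ w.p.1. Since $\Omega_k\to0$, we have $\theta_t\to\wp Q^*$ w.p.1. This proves convergence, assertion 2 and the identity in assertion 3.

### A.3 Memory

A backup of level $n$ that is waiting for a subcall of level $l$ holds $O(1)+r_{n-l}=O(n-l)$ numbers, including those of the intermediate Target and Median calls. The level differences along the stack sum to at most $k$, so stage $k$ needs $2M+O(k)$ numbers. By Lemma A.2, the preceding stage used at least $(N_{k-1}-m)/2\ge\rho^{-2(k-1)}$ transitions. Hence $k=O(\log t)$ on every trajectory.

We now specify the rounding. In stage $k$, let $\iota$ be the largest power of two with $m\iota\le\delta g/4$ and $\iota^{\min(s,1)}\le\rho^k/k$. Replace each remembered next state by a nearest point of a fixed $\iota$-net of $\mathcal X$ with $O(\iota^{-p})$ points. Round toward zero, to a multiple of $\iota$, every initial value $U_0$, every increment added to a stored real and every returned value. All stored quantities have magnitude $e^{O(k)}$, so each takes $O(k)$ bits.

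Rounding affects the preceding proofs in four ways.

- Each update of $b$ changes by at most $m\iota$ in the 1-norm. The decrease per round remains between $1-\delta g/2$ and 2, and the error in Lemma A.2 grows by at most $2m\iota$.
- Moving a next state changes its value under $V^*$ by at most $\omega(\iota)$.
- The increments in (3.2) remain bounded by $\varepsilon_{l-1}$, and Lemma A.1 gains an additive $\iota$ per level.
- The returned average differs by $O(k\iota)$ from the exact formula applied to the rounded $U_l$.

The left side of (A.5) therefore grows by at most $C'(k\iota+\omega(\iota))$. Adding $C'(k\iota+\omega(\iota))/g$ to $\Omega_k$ restores the induction, and the output of the stage has a further error of at most $k\iota$. These terms tend to zero.

Under (S) they are $O(\rho^k)$, since $\omega(\iota)=O(\iota^{\min(s,1)})$. For $s>1$, this last bound holds because the polynomials in (S) are bounded by $1/2+L$ on the cube, and so have uniformly bounded gradients. Assertion 1 follows.

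### A.4 Rate of convergence and error bounds

Assume (S) and (C), and put $\lambda=2+D$. Fix a stage $k$. Let $\tau_n$ be the supremum, over queries and histories, of the expected number of transitions read by a backup of level $n$. There are at most $2N_n$ rounds, and each executes level $l$ with probability $q_{n,l}$. Hence
$$\tau_n\le2N_nC_*(\zeta h_n)^{-d}+2K|\mathcal A|\sum_{j=1}^{n-1}(2/\rho)^{2j}r_j\tau_{n-j}.$$
The first term is at most $C_12^{k-n}\rho^{-\lambda n}$, with $C_1$ independent of $n$ and $k$. Since $r_j\le33j\Lambda$, induction gives
$$\tau_n\le2C_12^{k-n}\rho^{-\lambda n}, \tag{A.7}$$
provided that
$$66K|\mathcal A|\Lambda\sum_{j\ge1}j(8\rho^D)^j\le\tfrac12. \tag{A.8}$$

To check (A.8), note that $\Lambda>2$ and $(|\mathcal A|\Lambda^3)^{1/\Lambda}\le e^{1+3/e}\le9$. The definition of $D$ then gives
$$\rho^D\le(C_0|\mathcal A|\Lambda^3)^{-(1-1/\Lambda)}\le\frac{9}{\sqrt{C_0}\,|\mathcal A|\Lambda^3}.$$
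We have $K=800\Lambda^2$ and $\sum_jjx^j\le4x$ for $0\le x\le1/2$. Thus (A.8) holds with $C_0=10^{15}$.

By (A.7), the expected length of stage $k$ is at most $M\sum_{l\le k}r_{k+1-l}\tau_l=O(\rho^{-\lambda k})$. Its completion time $T_k$ therefore also satisfies $\mathbb ET_k=O(\rho^{-\lambda k})$.

Let $\Delta_k$ be the largest error at the sample points after stage $k$, with $T_0=0$ and $\Delta_0\le1/2$. By (A.6) and Section A.3, $\|\Delta_k\|_2=O(\rho^k)$. The Cauchy–Schwarz and Markov inequalities yield
$$\mathbb E\|\theta_t-\wp Q^*\|_\infty\le\sum_{k\ge0}\|\Delta_k\|_2\,\mathbb P[T_{k+1}>t]^{1/2}\le C\sum_{k\ge0}\rho^k\min\{1,\rho^{-\lambda k/2}t^{-1/2}\}.$$
Since $\lambda>2$, the terms increase geometrically until $\rho^k$ reaches $t^{-1/\lambda}$, and decrease geometrically afterwards. The sum is therefore $O(t^{-1/\lambda})$. The features are bounded, so (3.3) follows. □

**Proof of Corollary 3.2** For the first assertion, choose $z_1,z_2,\dots$ so that the points $(z_i,\xi(z_i))$ are dense in the graph of $\xi$. Stage $k$ uses the first $k$ of them and produces estimates $\hat Q_{k,i}$. Since $\sum_kk\rho^{2k}<\infty$, (A.6) shows that their largest error tends to zero w.p.1.

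By density and the continuity of $Q^*$, the functions $\theta\mapsto\max_{i\le k}|Q_\theta(z_i)-\hat Q_{k,i}|$ converge pointwise to $\|Q_\theta-Q^*\|_\infty$. They share a Lipschitz constant, so they converge uniformly on compact sets. Their minimizers are eventually bounded, because the vectors $\xi(z_i)$ span $\mathbb R^M$. The errors of these minimizers thus tend to $E^*$.

For the second assertion, the open sets $\{q:|q(z)|>2/3\}$ cover the compact unit sphere of $\mathcal Q$. So there is a finite list $I$ with $\|q\|_\infty\le\frac32\max_I|q|$ for all $q\in\mathcal Q$. Suppose that the estimates on $I$ have error at most $\Delta$. The fitted function and a best approximation of $Q^*$ then differ by at most $2(E^*+\Delta)$ on $I$. The fitted function is therefore within $4E^*+3\Delta$ of $Q^*$, and the preceding bound on the expected error at the sample points applies. □

## B Proof of Theorem 4.1

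We use the two-point inequality: if two models give laws at total variation distance at most $1/2$ for $\hat Q$, then under one of them $\mathbb E|\hat Q-Q^*(z_1)|$ is at least a quarter of the difference between their values of $Q^*(z_1)$.

Fix a smooth $\psi:\mathbb R^p\to[0,1]$ supported in the open unit ball, with $\psi(0)=1$. Consider a constant plus a sum of disjointly supported bumps $b_v\psi((x-x_v)/h)$ with $|b_v|\le\beta$. Its Taylor polynomial of degree $\lceil s\rceil-1$ has remainder at distance $r$ at most $C\beta(r/h)^{\lceil s\rceil}$ for $r\le h$, and at most $C\beta(r/h)^{\lceil s\rceil-1}$ for $r>h$. Both are at most $C\beta(r/h)^s$. Such a function therefore satisfies (S) when $\beta=c_1h^s$ with $c_1$ small, and we keep this relation throughout.

In every model below, $R_t=\mathcal R\,\epsilon_t$. Given the state-action sequence, the signs $\epsilon_t\in\{-1,1\}$ are independent with means $f(X_t)$. The null model has $f=0$ and $Q^*=0$. Write $z_1=(x_1,a_1)$.

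### B.1 The statistical bound

Let all next states be uniform, and take $f(x)=\beta\psi((x-x_1)/h)$ with $h=t^{-1/(2s+p)}$. Then $Q^*$ equals $\mathcal Rf$ plus a nonnegative constant. The model lies in $\mathcal M_\varsigma$, and $Q^*(z_1)\ge\mathcal R\beta$. The Kullback–Leibler divergence of the null law from this law is at most $t\int f^2\le2^pc_1^2$. For small $c_1$, Pinsker's inequality and the two-point inequality prove the first assertion.

### B.2 A tree of hidden rewards

Take a complete tree of depth $k$ whose edges are labeled by actions. It has $S=|\mathcal A|^k$ leaves. Add an entry node whose child under every action is the root. Give the nodes disjoint balls of radius $h=c_2S^{-1/p}$, with centers $x_v$. The entry ball is centered at $x_1$, and the others lie inside the cube. This is possible for small $c_2$, as there are at most $2S$ nodes. Put $\psi_v(x)=\psi((x-x_v)/h)$.

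From a state $x$ in the ball of a non-leaf node $v$, action $a$ leads to the center $x_{va}$ of the corresponding child with probability $(1-\varsigma)\psi_v(x)$. In every other case the next state is uniform. Model $j$, for a leaf $j$, has $f=\beta\psi_j$. The null model has the same transitions.

In model $j$ we have $0\le V^*\le\beta/2$. With $\bar V=\int V^*$,
$$Q^*(x,a)=\gamma\bar V+\mathcal R\beta\psi_j(x)+\gamma(1-\varsigma)\sum_{v\text{ not a leaf}}\psi_v(x)\big(V^*(x_{va})-\bar V\big).$$
All these models thus lie in $\mathcal M_\varsigma$. Following the path to leaf $j$ gives
$$Q^*(z_1)\ge\big(\gamma(1-\varsigma)\big)^{k+1}\mathcal R\beta\ge c_3S^{-1/\kappa-s/p}. \tag{B.1}$$

Let $n_0=\lceil\log t\rceil$ and choose the least $k$ for which $S^2/\beta^2\ge512\,tBn_0^2$. Then
$$S\asymp(tBn_0^2)^{p/(2p+2s)}. \tag{B.2}$$
For large $t$, uniformly over $1\le B\le t$, we have $S\le t$ and $\sigma:=2n_0\beta\le1/2$.

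The pieces of trajectory between uniform draws are independent and identically distributed. Each visits a leaf ball at most once. By symmetry, the successive leaves visited are therefore independent and uniform.

Split the first $t$ transitions into at most $2t/S$ blocks, each containing $S$ leaf visits except possibly the last. Let $\mathcal G$ be the event that no leaf is visited more than $n_0$ times in any block. For large $t$,
$$\mathbb P[\mathcal G^c]\le\frac{2t}S\cdot S\binom S{n_0}S^{-n_0}\le\frac{2t}{n_0!}\le\frac18.$$

### B.3 The information retained by the learner

Condition on the learner's seed and on a state-action sequence in $\mathcal G$. These have the same law in all models. Fix a block and the memory content at its start. The likelihood ratio of the rewards in that block, for model $j$ against the null model, is
$$\Phi_j=\prod_{u\text{ in the block}}\big(1+\beta\psi_j(X_u)\epsilon_u\big).$$
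Under the null law $\mathbb P_0$ the $\Phi_j$ are independent, because the leaf balls are disjoint. They have mean 1, and $|\Phi_j-1|\le e^{n_0\beta}-1\le\sigma$.

Let $F$ be the event that the block ends with a given memory content, where $\mathbb P_0[F]>0$. Put $v_j(F)=\mathbb E_0[\Phi_j-1\mid F]$ and $|v|^2=\sum_jv_j(F)^2$. Jensen's inequality and Hoeffding's lemma give
$$e^{|v|^2/\sigma^2}\le\mathbb E_0\Big[e^{\sum_jv_j(\Phi_j-1)/\sigma^2}\,\Big|\,F\Big]\le\frac{e^{|v|^2/(2\sigma^2)}}{\mathbb P_0[F]}.$$
Hence $|v|^2\le2\sigma^2\log(1/\mathbb P_0[F])$.

Now $\mathbb P_j[F]=\mathbb P_0[F](1+v_j(F))$ and $\sum_F\mathbb P_0[F]v_j(F)=0$. Also $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. As there are at most $2^B$ memory contents,
$$\sum_j\sum_F\mathbb P_0[F]\log\frac{\mathbb P_0[F]}{\mathbb P_j[F]}\le2\sigma^2\sum_F\mathbb P_0[F]\log\frac1{\mathbb P_0[F]}\le2\sigma^2B.$$

Apply the chain rule to the sequence of memory contents at the ends of the blocks. The divergence between its laws under $\mathbb P_0$ and $\mathbb P_j$, averaged over $j$, is at most
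$$\frac1S\cdot\frac{2t}S\cdot2\sigma^2B=\frac{16\,tBn_0^2\beta^2}{S^2}\le\frac1{32}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$. Removing the conditioning adds at most $\mathbb P[\mathcal G^c]\le1/8$.

For some leaf $j$, the laws of $\hat Q$ under model $j$ and under the null model are therefore within $1/4$ in total variation. The two-point inequality, together with (B.1) and (B.2), proves the second assertion. □
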